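\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\W}{\mathscr{W}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\Fib}{\mathscr{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\spn}{\operatorname{span}}

\title{\LARGE\bf Holonomy of Revolute Fingers: Theory and Application to Constrained Rolling Manipulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Control barrier functions can keep a robotic grasp from slipping, over-extending, or rolling off the fingertips, but they do not indicate what the hand can still do. This question is answered here for a smooth convex object held by point contacts with friction. Each finger has at least three revolute joints and a positively curved tip, no piece of which is a surface of revolution about the last joint axis. Two results are proved. First, any two configurations in a connected open set of non-singular grasps are joined by a rolling motion inside that set. This holds for any number of fingers and all link dimensions, with no bracket rank condition or genericity hypothesis. Second, for three-joint fingers, one closed motion of the object can give every contact its own orientation-preserving return map, prescribed to any finite order. Any cyclic task can therefore be completed by an arbitrarily small motion that makes all contacts locally self-centering. With an exact model, and where the object can be held at rest with strict margins, the reaching motions pass unchanged through the barrier filter. Both results can fail for prismatic fingers.
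\end{abstract}

\section{Introduction}

In-hand manipulation requires moving an object while the contacts do not slip, the joints stay away from limits and singularities, and the contact points stay on the fingertips. Shaw Cortez, Oetomo, Manzie, and Choong \cite{SC} enforce these grasp constraints by filtering a nominal torque through control barrier functions. When a constraint is approached, the filter gives up tracking. This raises the question of how much of the admissible set a different nominal control could have reached.

The question is hardest for fingers with three joints, as simulated in \cite{SC}. The twist of the object then fixes every joint velocity. A hand with $n$ fingers has $2n+6$ configuration variables but only six velocity inputs, and no finger can adjust its contact while the object is at rest. When the object traces a closed path, each contact is displaced by a return map, or holonomy, which can accumulate into excessive rolling. It is not evident that these $n$ maps can be influenced separately.

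Rolling is well understood for two bodies. Li and Canny \cite{LC} applied Lie brackets to it, Marigo and Bicchi \cite{MB} determined when two smooth bodies rolling without spin are controllable, and extensions are surveyed in \cite{CGK}. In that work the relative angular velocity at the contact is a free input. In a grasp, all the relative angular velocities are coupled through the finger kinematics.

For hands, existing results mostly concern particular geometries or algorithms. Fingertip repositioning by periodic inputs is described in \cite{MLS}, and simultaneous control of object and contacts by two fingers in \cite{Nak}. Large rotations of a sphere are obtained by finger gaiting in \cite{HT}. Recent work controls the object twist with compliant rolling fingers \cite{WCL}, and explores the reachable poses of a pinched sphere by numerical search \cite{PA}. No controllability theorem for arbitrary revolute hands appears to have been published.

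General theory does not supply one. Finitely many driftless systems with a shared input are generically controllable \cite{ABS}, but that genericity is among all vector fields and says nothing about a given hand. Prescribed diffeomorphisms are realized in \cite{AC}, but with inputs that depend on the state. Here one object path has to serve all nearby contact locations.

The first contribution of this paper is an exact description of the reachable set. For revolute fingers with positively curved tips that are not wheels, and a smooth convex object, it is the whole connected component of any open set of non-singular grasps (Theorem~\ref{thm:reach}). The second contribution is that, for three-joint fingers, the $n$ return maps can be assigned independently to any finite order, subject only to preserving orientation (Theorem~\ref{thm:jets}). The main step shows that one such finger, on an open dense set of configurations, generates every Taylor polynomial of a planar vector field. For most linkages this follows from a pole of odd order at a possibly complex kinematic singularity, however far that singularity lies from the admissible set.

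\subsection*{Notation}
A twist $\xi=(\omega,v)\in se(3)$ gives the point $p$ the velocity $\xi(p)=v+\omega\times p$. The bracket is
\[
[\xi,\xi']=(\omega\times\omega',\ \omega\times v'-\omega'\times v).
\]
The indices $i,j$ run over the fingers and are dropped when one finger is discussed. The imaginary unit is $\ii$. Smooth means $C^\infty$, and a $k$-jet is a Taylor polynomial of degree $k$.

\section{Planar Vector Fields for Systems with a Shared Input}

In this section, two algebraic tools are presented. Both are classical in substance, and proofs are included for completeness.

\subsection{One System}

Let $\W$ be the Lie algebra of vector fields in $(y_1,y_2)$ whose coefficients are real formal power series, with the topology of coefficientwise convergence. Let $\W_k$ consist of the fields with no terms of degree below $k$, and $\mathscr P_k$ of the homogeneous fields of degree $k$. A subspace of $\W^n$ is dense exactly when it realizes every $n$-tuple of $k$-jets for every $k$. A field is called \emph{radial} if it is a polynomial multiple of $y_1\partial_1+y_2\partial_2$.

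\begin{lemma}\label{lem:one}
Let $\mathfrak a\subset\W$ be a subalgebra, and let $\mathfrak a_k\subset\mathscr P_k$ consist of the degree $k$ parts of the elements of $\mathfrak a\cap\W_k$. Suppose that $\mathfrak a_0=\mathscr P_0$, that $\mathfrak a_1=\mathscr P_1$, and that $\mathfrak a_2$ contains a field that is neither radial nor divergence-free. Then $\mathfrak a$ is dense.
\end{lemma}
\begin{proof}
Note that $[\mathfrak a_k,\mathfrak a_l]\subset\mathfrak a_{k+l-1}$. Under $sl(2,\R)\subset\mathfrak a_1$, the space $\mathscr P_k$, $k\geq2$, is the sum of two irreducible modules: the radial fields, of dimension $k$, and the divergence-free fields, of dimension $k+2$. A submodule contained in neither is thus all of $\mathscr P_k$. This gives $\mathfrak a_2=\mathscr P_2$. If $\mathfrak a_k=\mathscr P_k$ with $k\geq2$, then $\mathfrak a_{k+1}$ contains
\[
[y_1^2\partial_2,\ y_2^k\partial_2]=k\,y_1^2y_2^{k-1}\partial_2,
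\]
which lies in neither summand. By induction $\mathfrak a_k=\mathscr P_k$ for all $k$, so any jet can be matched one degree at a time.
\end{proof}

\subsection{Several Systems}

The next lemma is a form of Goursat's lemma. Arguments of this type are used for ensembles on simple Lie groups in \cite{BST}. Two standard properties of products of lines are needed (linear compactness, see \cite{Gui}). The projection of a closed subspace of $\W^n$ to a factor is closed, and a closed subspace of $\W$ of finite codimension contains some $\W_k$.

\begin{lemma}\label{lem:many}
Let $\mathfrak h\subset\W^n$ be a subalgebra whose projection to each factor is dense. Suppose that for each pair $i\neq j$ there is a $Y\in\mathfrak h$ for which exactly one of $Y_i(0)$, $Y_j(0)$ vanishes. Then $\mathfrak h$ is dense.
\end{lemma}
\begin{proof}
If $Z\in\W$ and $Z(0)\neq0$, a formal change of coordinates gives $Z=\partial_1$, so $(\operatorname{ad}Z)^k\W_k=\W$. Hence a proper subalgebra containing some $\W_k$ lies in $\W_1$. Also, a non-zero ideal contains such a $Z$, by repeated differentiation, so $\W$ is simple.

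Replace $\mathfrak h$ by its closure, which projects onto each factor. Let $N_j=\{Y\in\mathfrak h:Y_j=0\}$. For $i\neq j$, the $i$th projection of $N_j$ is an ideal of $\W$. If it is zero, then $Y_j$ determines $Y_i$, and $\{Y_j:Y\in\mathfrak h,\ Y_i(0)=0\}$ is a closed subalgebra of codimension two. It therefore equals $\W_1$. Thus $Y_i(0)=0$ exactly when $Y_j(0)=0$, contrary to the hypothesis.

Each $N_j$, $j\neq i$, therefore projects onto the $i$th factor. The iterated bracket of these $n-1$ ideals lies in their intersection, and still projects onto that factor because $[\W,\W]=\W$. So $\mathfrak h$ contains every factor.
\end{proof}

\section{Grasp Reachability}

In this section, the preceding lemmas are applied to robotic grasping. The model is developed first, followed by the analysis of one finger and then of the whole hand.

\subsection{Hand-Object System}

Consider a fully-actuated hand with $n$ fingers and a rigid object with pose $g\in SE(3)$. Finger $i$ has joint angles $q_i\in\R^{m_i}$ and touches the object at one point $p_i$, where its tip has outward unit normal $\nu_i$.

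For one finger with $m$ joints, let $q_1,\dots,q_m$ denote its angles and $L_1,\dots,L_m$ its current unit joint twists, numbered from the palm. Then $\partial L_b/\partial q_a$ equals $[L_a,L_b]$ for $a<b$ and is zero otherwise \cite{MLS}. Let $v_a=L_a(p)$ and $J=[v_1\ \cdots\ v_m]$. With the object twist $\xi=\dot gg^{-1}$, the no slip condition is
\begin{equation}\label{eq:roll}
J_i\dot q_i=\xi(p_i),\qquad i=1,\dots,n.
\end{equation}

The following assumptions are used throughout.

\begin{assumption}\label{as:1}
Each finger is a serial chain of $m_i\geq3$ revolute joints.
\end{assumption}
\begin{assumption}\label{as:2}
The object is convex, and contact occurs on a smooth part of its surface. Each fingertip is a smooth surface patch with positive definite curvature.
\end{assumption}
\begin{assumption}\label{as:3}
No open piece of a fingertip is part of a surface of revolution about the last joint axis. That is, $\nu\cdot v_m\neq0$ on a dense subset of the fingertip.
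\end{assumption}

\begin{remark}
Flat faces of the object are allowed. A hemispherical tip satisfies Assumption~\ref{as:3} unless its center is on the last joint axis. Relation \eqref{eq:roll} is the grasp relation of \cite{SC}. It describes point contact with friction and permits spin about the normal, so the contact angle is understood to include the spin term of \cite{Mon}.
\end{remark}

Let $\G_i$ be the manifold of contact configurations of finger $i$ and the object at which $J_i$ has rank three. Local coordinates are $q_i$, two contact coordinates on each surface, and the contact angle. Its tangent vectors are the pairs $(\xi,\dot q_i)$ with $\nu_i\cdot(J_i\dot q_i-\xi(p_i))=0$. The pose map $\G_i\to SE(3)$ is thus a submersion, and its fibers are denoted $\Fib_i(g)$.

The manifold $\G$ of \emph{non-singular grasps} consists of the tuples $x=(x_1,\dots,x_n)$, $x_i\in\G_i$, with a common pose $g$ and distinct contact points. A \emph{rolling motion} is a piecewise smooth path in $\G$ satisfying \eqref{eq:roll}.

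\subsection{Hand-Contact Kinematics}

Suppose for now that every finger has three joints. Each $\Fib_i(g)$ is then a surface. Each constant twist $\xi$ defines a vector field $X_\xi$, on $\G$ and on every $\G_i$, by $\dot g=\xi g$ and $\dot q_i=J_i^{-1}\xi(p_i)$. The field
\begin{equation}
F(\xi,\xi')=[X_\xi,X_{\xi'}]+X_{[\xi,\xi']}
\end{equation}
leaves $g$ fixed. It is an $n$-tuple of vector fields, one on each $\Fib_i(g)$.

For one finger, let $V=\spn(L_1,L_2,L_3)$. Given $\xi$, there is a unique $\eta\in V$ with $\eta(p)=\xi(p)$. Let $c(\xi)$ be the angular velocity of $\xi-\eta$, and let $\sigma(\xi)=\nu\cdot c(\xi)$ be the relative spin. The map $c:se(3)\to\R^3$ is onto, with kernel $V$.

Let $\Pi$ be the projection onto the tangent plane, and let $K=K_f+K_o>0$ be the sum of the curvature operators of tip and object. The contact point moves over both surfaces with a common velocity $s$. Since $\dot\nu=\omega_f\times\nu+K_fs=\omega_o\times\nu-K_os$, where $\omega_f,\omega_o$ are the angular velocities of the two bodies, it follows as in \cite{Mon} that
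\begin{equation}\label{eq:montana}
s=K^{-1}(c\times\nu).
\end{equation}

\begin{lemma}\label{lem:F}
As a joint velocity of one finger,
\begin{equation}\label{eq:F}
F(\xi,\xi')=J^{-1}\Big(\nu\times K^{-1}\Pi\big(c(\xi)\times c(\xi')\big)\Big).
\end{equation}
Consequently, at every configuration:
\begin{enumerate}
\item[(a)] the values of $F$ fill the tangent plane of $\Fib(g)$;
\item[(b)] $F(\xi,\cdot)=0$ if and only if $\xi\in V$;
\item[(c)] if $\sigma(\xi)\neq0$, then $F(\xi,\cdot)$ is onto, with kernel $V+\R\xi$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\zeta_f,\zeta_o$ be the one-forms giving the twists of tip and object, and let $\theta=(\zeta_f-\zeta_o)(p)$ be the slip velocity. It takes values in the tangent plane, vanishes on each $X_\xi$, and equals $J\dot q$ on $\Fib(g)$. Thus $JF(\xi,\xi')=-d\theta(X,X')$, where $X=X_\xi$ and primes refer to $\xi'$. Both twist forms satisfy $d\zeta(X,X')=[\zeta(X),\zeta(X')]$, so
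\begin{align*}
d\theta(X,X')={}&-c\times\xi'(p)+c'\times\xi(p)\\
&+c\times dp(X')-c'\times dp(X)\\
={}&c\times s'-c'\times s.
\end{align*}
Taking the tangential part gives $JF=\nu\times(\sigma's-\sigma s')$. Now \eqref{eq:F} follows from \eqref{eq:montana} and the identity $(\sigma'c-\sigma c')\times\nu=\Pi(c\times c')$.

For $c\neq0$, the vectors $c\times c'$ fill the plane $c^\perp$. The restriction of $\Pi$ to this plane is non-zero, and is bijective when $\nu\cdot c\neq0$. This proves (a)--(c).
\end{proof}

\subsection{Problem Formulation}

Let $\Omega\subset\G$ be open and connected. It may encode strict joint limits, fingertip workspaces, collision avoidance, and force closure.

For three-joint fingers, consider a closed rolling motion from $x$, with initial pose $g$. Replaying its object path from points of $\Fib_i(g)$ near $x_i$ defines a local diffeomorphism $\Phi_i$ of $\Fib_i(g)$ that fixes $x_i$. This is the \emph{return map} of finger $i$. It preserves orientation, since $J_i$ and $\nu_i$ orient all the fibers continuously.

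\begin{problem}\label{pr}
Under Assumptions \ref{as:1}--\ref{as:3}, determine which configurations are joined by rolling motions in $\Omega$, and which jets of return maps $(\Phi_1,\dots,\Phi_n)$ such motions produce.
\end{problem}

\subsection{Holonomy of One Finger}

Write $L_{ab}=[L_a,L_b]$ and $L_{112}=[L_1,L_{12}]$. At a configuration with $\nu\cdot v_3\neq0$, the increments $y_1,y_2$ of $q_1,q_2$ are coordinates on $\Fib(g)$. Define two quadratic fields, with coefficients evaluated at that configuration:
\begin{align}
Q&=y_1^2F(L_{12},L_{13})+y_1y_2F(L_{12},L_{23}),\label{eq:Q}\\
Q'&=y_1^2F(L_{12},L_{112}).
\end{align}

\begin{definition}
A configuration of a three-joint finger is \emph{regular} if
\begin{enumerate}
\item[(R1)] $\nu\cdot v_3\neq0$;
\item[(R2)] $\sigma(L_{12})\neq0$ and $\sigma(L_{23})\neq0$;
\item[(R3)] at least one of $Q,Q'$ is neither radial nor divergence-free.
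\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:finger}
At a regular configuration, the Taylor series of the fields $F(\xi,\xi')$ on $\Fib(g)$ generate a dense subalgebra of $\W$.
\end{lemma}
\begin{proof}
Let $\ell_a,\ell_{ab},\ell_{112}$ be the constant twists given by $L_a,L_{ab},L_{112}$ at $y=0$, and let $F_0$ be the value of $F$ there. Along $\Fib(g)$,
\begin{align*}
L_2(y)&=\ell_2+y_1\ell_{12}+\tfrac12y_1^2\ell_{112}+O(|y|^3),\\
L_3(y)&=\ell_3+y_1\ell_{13}+y_2\ell_{23}+O(|y|^2).
\end{align*}
By Lemma~\ref{lem:F}(b), these twists are in the kernel of the alternating form $F$ at $y$. Solving for $\ell_2,\ell_3$ and substituting gives
\begin{align*}
F(\ell_2,\xi)&=-y_1F_0(\ell_{12},\xi)+O(|y|^2),\\
F(\ell_3,\xi)&=-y_1F_0(\ell_{13},\xi)-y_2F_0(\ell_{23},\xi)+O(|y|^2),\\
F(\ell_2,\ell_3)&=Q+O(|y|^3),\\
F(\ell_2,\ell_{12})&=\tfrac12Q'+O(|y|^3).
\end{align*}
Lemma~\ref{lem:F}(a) supplies all constant terms. By (R2) and Lemma~\ref{lem:F}(c), the first two lines supply all linear fields. The claim follows from (R3) and Lemma~\ref{lem:one}.
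\end{proof}

The following lemma is what removes all genericity hypotheses. Its proof is given in the Appendix.

\begin{lemma}\label{lem:dense}
For every three-joint finger and object satisfying Assumptions \ref{as:1}--\ref{as:3}, the regular configurations are open and dense in $\G_i$.
\end{lemma}

\subsection{Holonomy of the Hand}

The orbit of a point under a family of smooth vector fields is the set reached by following them forward and backward. By the orbit theorem \cite{Sus}, it is a connected immersed submanifold to which the fields and their brackets are tangent. An orbit is therefore open if the fields and brackets span the tangent space at one of its points.

A grasp is called \emph{free} if every finger is regular and $V_i\neq V_j$ for all $i\neq j$.

\begin{lemma}\label{lem:free}
For three-joint fingers, every orbit of the fields $X_\xi$ in an open subset of $\G$ contains a free grasp. At a free grasp, the Taylor series of the fields $F(\xi,\xi')$ generate a dense subalgebra of $\W^n$.
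\end{lemma}
\begin{proof}
Let $O$ be an orbit, with its manifold topology. By Lemma~\ref{lem:F}(a), each projection $O\to\G_i$ is a submersion. By Lemma~\ref{lem:dense}, all fingers are regular on an open dense subset of $O$.

Suppose that $V_i=V_j$ on a non-empty open part of this subset. At one of its points, take any $\xi$ with $\xi(p_i)=0$. Then $\dot q_i=0$, so the derivative of $V_i$ along $X_\xi$ vanishes, and so does that of $V_j$. For finger $j$, this means
\[
\dot q_1L_{12}\in V,\qquad \dot q_1L_{13}+\dot q_2L_{23}\in V.
\]
By (R2), $\dot q_1=\dot q_2=0$, so $\xi(p_j)$ lies on the line $\R v_3$. However, these velocities fill the plane perpendicular to $p_j-p_i$, which is a contradiction. Each open condition $V_i\neq V_j$ is therefore dense in $O$, and $O$ contains a free grasp.

At a free grasp, choose $\xi\in V_i\setminus V_j$. By Lemma~\ref{lem:F}(b), some $F(\xi,\xi')$ vanishes there for finger $i$ and not for finger $j$. Lemmas \ref{lem:finger} and \ref{lem:many} complete the proof.
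\end{proof}

The next two theorems solve Problem~\ref{pr}.

\begin{thm}\label{thm:reach}
Suppose Assumptions \ref{as:1}--\ref{as:3} hold, with any $n\geq1$ and any $m_i\geq3$. Then any two configurations in a connected open set $\Omega\subset\G$ are joined by a rolling motion in $\Omega$.
\end{thm}
\begin{proof}
Orbits partition $\Omega$, so it suffices to show that each is open. For three-joint fingers, this follows from Lemma~\ref{lem:free}: the $X_\xi$ give every object twist, and at a free grasp their brackets give every direction that fixes $g$.

In general, let $O$ be an orbit of all smooth fields satisfying \eqref{eq:roll}. Rotating the object about $p_i$ with finger $i$ at rest moves that contact in any direction, by \eqref{eq:montana}. Thus $O$ maps submersively to each fingertip. By Assumption~\ref{as:3}, $O$ contains a grasp where $v_m\neq0$ for every finger.

In each finger, choose three joints, including the last, whose velocities $v_a$ are independent there, and lock the others. Near this grasp, the locked hand satisfies Assumptions \ref{as:1}--\ref{as:3}. By Lemma~\ref{lem:free}, it can roll to a nearby grasp where its fields and their brackets span all directions that fix the locked angles. Equation \eqref{eq:roll} can also be solved with arbitrary velocities of the locked joints. Hence $O$ has full dimension.
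\end{proof}

\begin{thm}\label{thm:jets}
Suppose Assumptions \ref{as:1}--\ref{as:3} hold and every finger has three joints. Let $x\in\G$ have pose $g$, let $\Omega$ be any open neighborhood of $x$, and let $k\geq1$. For each $i$, let $\Psi_i$ be an orientation-preserving local diffeomorphism of $\Fib_i(g)$ fixing $x_i$. Then there is a closed rolling motion from $x$ in $\Omega$ such that, for every $i$, $\Phi_i$ and $\Psi_i$ have the same $k$-jet at $x_i$.
\end{thm}
\begin{proof}
Let $\mathscr J$ be the bundle over $\Omega$ whose points above a grasp $x'$ with pose $g'$ are the $n$-tuples of $k$-jets at $0$ of local parameterizations
\[
\chi_i:(\R^2,0)\to(\Fib_i(g'),x_i').
\]
The flow of $X_\xi$ on $\G_i$ maps fibers to fibers. It thus acts on $\mathscr J$ by composition, and this lifting of fields preserves brackets.

The tangent vectors of $\mathscr J$ that fix the pose are identified, through the $\chi_i$, with $n$-tuples of $k$-jets of vector fields on the fibers. Under this identification, a tuple of fields on the fibers lifts to its tuple of $k$-jets. By Lemma~\ref{lem:free}, the lifted fields and their brackets span the tangent space of $\mathscr J$ above any free grasp, and every orbit contains a point above such a grasp. The orbits in $\mathscr J$ are therefore open, and are its connected components.

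The group of orientation-preserving $k$-jets fixing a point is connected. So the jets of $(\chi_i)$ and $(\Psi_i\circ\chi_i)$ above $x$ lie in one orbit. A path of lifted flows between them projects to the required motion.
\end{proof}

\begin{remark}
The first brackets $F(\xi,\xi')$ span at most $15$ of the $2n$ contact directions. For eight or more three-joint fingers, a rank test on first brackets therefore fails at every grasp, while both theorems still hold.
\end{remark}

\section{Results}

In this section, the theorems are applied to excessive rolling and to the barrier filter. Two examples then show the role of the assumptions.

\subsection{Self-Centering Contacts}

\begin{corollary}\label{cor}
Suppose Assumptions \ref{as:1}--\ref{as:3} hold and every finger has three joints. Let $\gamma$ be a closed rolling motion from $x$ in an open set $\Omega\subset\G$, and let $0<\rho<1$. Every neighborhood of $x$ contains a closed rolling motion $\gamma'$ such that $\gamma$ followed by $\gamma'$ has $D\Phi_i(x_i)=\rho I$ for all $i$. If the combined object path is repeated indefinitely, then every grasp sufficiently close to $x$ with the same object pose remains in $\Omega$ and converges exponentially to the periodic motion.
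\end{corollary}
\begin{proof}
Let $A_i$ be the derivative of the $i$th return map of $\gamma$, so that $\det A_i>0$. Theorem~\ref{thm:jets} provides $\gamma'$, inside $\Omega$ and the given neighborhood, with derivatives $\rho A_i^{-1}$. The combined return map is a contraction on a small ball about $x$ in $\prod_i\Fib_i(g)$. By continuous dependence, the ball can be chosen so that one period starting in it stays in $\Omega$.
\end{proof}

Making the object follow its path still requires a controller. The path itself is fixed in advance, and corrects small contact errors without depending on them.

\subsection{Compatibility with the Barrier Filter}

In the notation of \cite{SC}, the dynamics are
\begin{align*}
M_h\ddot q+C_h\dot q&=-J_h^Tf_c+\tau_e+u,\\
M_o\ddot x_o+C_o\dot x_o&=Gf_c+w_e,
\end{align*}
together with \eqref{eq:roll}. Here $M_h,M_o$ and $C_h,C_o$ are the inertia and Coriolis matrices, $\dot x_o$ is the object velocity, $J_h=\operatorname{diag}(J_i)$, $G$ is the grasp map, and $f_c$ is the contact force. The model is taken to be exact, with loads $\tau_e,w_e$ that are smooth functions of the configuration, such as gravity.

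For each joint or fingertip constraint $h_l\geq0$, let $B_l=\dot h_l+\alpha_1(h_l-\delta_l)-\beta_l$. The filter returns the torque closest to the nominal one subject to
\begin{equation}\label{eq:qp}
\begin{gathered}
\dot B_l+\alpha_2(B_l)\geq\kappa,\qquad \Lambda f_c\geq(\varepsilon+\kappa)\mathbf 1,\\
u_{\min}\leq u\leq u_{\max}.
\end{gathered}
\end{equation}
The functions $\alpha_1,\alpha_2$ are continuous, strictly increasing, and zero at zero, and $\alpha_1$ is continuously differentiable. The smooth matrix $\Lambda(x)$ describes the friction pyramids. The margins $\delta_l,\beta_l,\varepsilon$ and the sampling margin $\kappa$ are fixed and non-negative.

Call $x\in\G$ \emph{holdable} if $G$ has rank six and some torque keeps the system at rest at $x$ with all of \eqref{eq:qp} strict.

\begin{thm}\label{thm:filter}
Suppose Assumptions \ref{as:1}--\ref{as:3} hold, the model is exact, and $\Omega$ is a connected open set of holdable grasps. Then any two rest states in $\Omega$ are joined, inside $\Omega$, by a smooth torque for which all $B_l>0$ and all of \eqref{eq:qp} are strict. For sufficiently small sampling time $T$, its sample-and-hold version passes through the filter unchanged and satisfies these inequalities throughout the motion. The resulting final state tends to the target as $T\to0$.
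\end{thm}
\begin{proof}
Take a motion from Theorem~\ref{thm:reach}, and reparameterize it to be smooth and at rest at its ends and corners. At each of its points there is a force $f$ with
\begin{gather*}
Gf=-w_e,\qquad \Lambda f>(\varepsilon+\kappa)\mathbf 1,\\
u_{\min}<J_h^Tf-\tau_e<u_{\max}.
\end{gather*}
Since $G$ is onto, $f$ extends smoothly to nearby points. The conditions are convex, so a partition of unity gives a smooth choice along the motion.

Slow the motion by a factor $\lambda$. Set $f_c=f+G^\dagger(M_o\ddot x_o+C_o\dot x_o)$, with $G^\dagger$ the pseudoinverse, and define $u$ by the hand dynamics. Velocities are $O(\lambda^{-1})$ and accelerations are $O(\lambda^{-2})$. Thus all quantities in \eqref{eq:qp} converge uniformly to their rest values, at which $\alpha_2(B_l)>\kappa\geq0$. The inequalities are therefore strict for large $\lambda$.

Since $J_h$ has full row rank, the accelerations and $f_c$ are smooth functions of the state and torque. The held torque converges uniformly to $u$ as $T\to0$, and hence so do the state, $f_c$, $B_l$, and $\dot B_l$. The strict inequalities persist, and the filter does not alter a feasible nominal torque.
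\end{proof}

\begin{example}
Let a homogeneous ball be in a holdable grasp under gravity. Consider the holdable grasps whose joint angles, fingertip contact points, and ball center are within any given distance of their initial values, and let $\Omega$ be the component containing the initial grasp. Turning the ball about its center with the hand fixed is a slipping path in $\Omega$. By Theorem~\ref{thm:filter}, the ball can be given any orientation without slip or loss of contact, with the hand returning exactly to its initial posture. This concerns the true orientation of the ball, whereas the experiments in \cite{SC} track a virtual frame defined by the fingertips.
\end{example}

\subsection{Role of the Assumptions}

\begin{example}
Let each finger have three orthogonal prismatic joints and a spherical tip of radius $r$, and let the object be a ball of radius $R$. Then $\omega_f=0$, and \eqref{eq:montana} gives
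\[
\dot\nu_i=\frac{R}{R+r}\,\omega_o\times\nu_i .
\]
Every product $\nu_i\cdot\nu_j$ is conserved. Theorems \ref{thm:reach} and \ref{thm:jets} both fail for this hand when $n\geq2$.
\end{example}

\begin{example}
Let a three-joint revolute finger end in a wheel, that is, a surface of revolution about its last axis. Adding a constant to $q_3$ preserves contact and commutes with every $X_\xi$. Each $D\Phi$ therefore has eigenvalue one. So Assumption~\ref{as:3} cannot be dropped from Theorem~\ref{thm:jets} or Corollary~\ref{cor}. Whether Theorem~\ref{thm:reach} needs it is not decided here.
\end{example}

\section{Conclusion}

In this paper, the motions that remain available under the grasp constraints were determined for revolute hands satisfying Assumptions \ref{as:1}--\ref{as:3}. Open constraints on non-singular grasps restrict reachability only by disconnecting the admissible set. For three-joint fingers, the contact return maps can be assigned independently to any finite order, which makes cyclic tasks locally self-centering. The proofs give no bound on the duration of the motions, which depend on the geometry of hand and object. Contacts that resist spin are not covered.

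\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:dense}]
Openness is clear, and (R1) is dense by Assumption~\ref{as:3}. Recall that the joint angles and contact coordinates vary independently on $\G_i$, with the object carried along.

\emph{Step 1: Coordinates.}
Use the frame of the second link, with origin on the second axis and $e$ the direction of that axis. Then $L_2=(e,0)$. Let $E=(0,e)$. Identify the twists $A=(\omega_A,v_A)$ having both parts perpendicular to $e$ with $\C^2$, so that $e\times$ is multiplication by $\ii$. Then
\begin{gather*}
[L_2,A]=\ii A,\qquad [E,A]=(0,\ii\omega_A),\\
[L_2,E]=0,\qquad [\C^2,\C^2]\subset\spn(L_2,E).
\end{gather*}
With $t=q_2$, the other joint twists are
\begin{align*}
L_1&=b_1L_2+a_1E+e^{-\ii t}A_1,\\
L_3&=b_3L_2+a_3E+A_3,
\end{align*}
where $a_k,b_k\in\R$ and $A_k\in\C^2$ are constants. Hence
\[
L_{12}=dL_1/dt=-\ii e^{-\ii t}A_1,\qquad L_{23}=\ii A_3.
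\]
Revolute joints have zero pitch, so
\begin{equation}\label{eq:pitch}
a_kb_k+\operatorname{Re}(\omega_{A_k}\bar v_{A_k})=0.
\end{equation}
If $A_k=0$, then $L_k=\pm L_2$ and $J$ is singular. Thus $A_1,A_3\neq0$. Call the finger \emph{special} if $A_1,A_3$ are linearly dependent over $\C$, and \emph{ordinary} otherwise.

When only $t$ varies, $p$, $\nu$, $K$, $v_2$, and $v_3$ are constant in this frame. Put
\[
d=v_2\times v_3,\quad \varphi_p(\xi)=d\cdot\xi(p),\quad \Delta(t)=\det J=\varphi_p(L_1).
\]

For a special finger, write $A_1=A$ and $A_3=zA$. If $\omega_A=0$, the three axes are parallel. If $\omega_A\neq0$ and $a_1=a_3=0$, then \eqref{eq:pitch} gives $v_A=\ii\mu\omega_A$ with $\mu$ real, and the three axes meet at $\mu e$. In both cases $J$ is singular everywhere. So a special finger has
\begin{equation}\label{eq:nondeg}
\omega_A\neq0,\qquad (a_1,a_3)\neq(0,0).
\end{equation}

\emph{Step 2: Condition (R2) is dense.}
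First, $L_{12},L_{23}\notin V$ for all but finitely many $t$ modulo $2\pi$. For an ordinary finger, $L_1,L_2,L_3,L_{12},L_{23}$ are always independent, as their $\C^2$ parts show. For a special finger, $V\cap\C^2$ is spanned over $\R$ by $(a_3e^{-\ii t}-a_1z)A$. Thus $L_{12}\in V$ and $L_{23}\in V$ respectively require
\[
a_3=a_1\operatorname{Re}(ze^{\ii t}),\qquad a_1=a_3\operatorname{Re}(e^{-\ii t}/z).
\]
By \eqref{eq:nondeg}, each has finitely many solutions.

Now fix $q$ and a twist $\xi\notin V$. The vector $c(\xi)$ is a smooth non-zero function of $p\in\R^3$ wherever $J$ is invertible. At a given $p$, the twist $\xi-\eta$ vanishes on the whole line $p+\R c$, so $c(\xi)$ is locally constant along that line. If $\nu\cdot c=0$ at a point of the fingertip, then $c$ is tangent to it, and the derivative of $\nu\cdot c(\xi)$ in the direction $c$ is
\[
c\cdot K_fc>0.
\]
So the zeros of $\sigma(\xi)$ on the fingertip are nowhere dense. Taking $\xi=L_{12}$ and $\xi=L_{23}$ proves the claim.

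It remains to show that (R3) cannot fail throughout a non-empty open set $\mathscr U$ on which (R1) and (R2) hold.

\emph{Step 3: Special fingers.}
Start in $\mathscr U$ and vary only $t$. The space $S=\spn(L_2,E,A,\ii A)$ is independent of $t$ and equals $V+\R L_{12}$. Its elements that vanish at $p$ form a line, with angular velocities $\R c_0$. Thus $c(L_{12})$ is a non-zero multiple of $c_0$. For a fixed twist $\xi$, changing $t$ changes $\eta$ by an element of this line, so $c_0\times c(\xi)$ is independent of $t$.

By \eqref{eq:F}, the $y_1$ component of $F(L_{12},\xi)$ is therefore a non-zero multiple of the fixed functional
\[
H(\xi)=d\cdot\big(\nu\times K^{-1}\Pi(c_0\times c(\xi))\big).
\]
It vanishes on $S$, and is non-zero by Lemma~\ref{lem:F}(c). The translations $\{0\}\times\C$ complement $S$, since $\omega_A\neq0$. So $H$ vanishes on only one real line of them. Modulo $S$,
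\begin{align*}
L_{13}&\equiv\big(0,\ \ii\omega_A(a_1z-a_3e^{-\ii t})\big),\\
L_{112}&\equiv\big(0,\ a_1\omega_Ae^{-\ii t}\big).
\end{align*}
By \eqref{eq:nondeg}, at least one of these traces a circle of positive radius, which meets that line at most twice.

Since $L_{23}\in S$, the second term of \eqref{eq:Q} vanishes. For all but finitely many $t$, one of $Q,Q'$ thus has the form $y_1^2(k_1\partial_1+k_2\partial_2)$ with $k_1\neq0$. This field is neither radial nor divergence-free, so (R3) holds.

\emph{Step 4: Ordinary fingers.}
Let $M$ be the $2\times2$ matrix with columns $F(L_{12},L_{13})$ and $F(L_{12},L_{23})$, so that $Q=y_1My$. Its second column is non-zero by Lemma~\ref{lem:F}(c). The field $Q$ is radial or divergence-free exactly when
\[
M_{12}=0,\qquad M_{11}=\lambda M_{22},
\]
with $\lambda=1$ or $\lambda=-\tfrac12$ respectively. Suppose that (R3) fails on $\mathscr U$. Both alternatives are closed conditions, so after shrinking $\mathscr U$ one of them holds throughout, and
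\begin{equation}\label{eq:square}
\det M=\lambda M_{22}^2\neq0\quad\text{on }\mathscr U.
\end{equation}

The determinant is now computed from \eqref{eq:F}. On the tangent plane, the first two rows of $J^{-1}$ have determinant $\nu\cdot v_3/\Delta$. With $c_{ab}=c(L_{ab})$,
\[
(c_{12}\times c_{13})\times(c_{12}\times c_{23})=\det(c_{12},c_{13},c_{23})\,c_{12}.
\]
Let $D(t)=\det(L_1,L_2,L_3,L_{12},L_{13},L_{23})$, a trigonometric polynomial that does not depend on $p$. Moving the origin to $p$ and subtracting elements of $V$ from the last three columns gives $D=\pm\Delta\det(c_{12},c_{13},c_{23})$. Hence
\begin{equation}\label{eq:det}
\det M=\pm\frac{\nu\cdot v_3}{\det K}\,\frac{D(t)\,\sigma(L_{12})}{\Delta(t)^2}.
\end{equation}
In particular, $D\not\equiv0$ by \eqref{eq:square}.

Step 5 provides a configuration in $\mathscr U$ for which $\Delta$ has two distinct roots in $\C/2\pi\mathbb Z$, neither a root of $D$. Start there, at $t=t_0$, and vary only $t$. The entries of $M$ are rational in $e^{\ii t}$, so the equalities \eqref{eq:square} and \eqref{eq:det} extend to meromorphic functions of $t$.

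Let $\sigma_0$ be the functional $\sigma$ at $t_0$, and put $r(t)=\sigma_0(L_1(t))$. Then
\[
\sigma=\sigma_0-\frac{r}{\Delta}\,\varphi_p,
\]
because both sides annihilate $V$ and agree on the twists that vanish at $p$. Since $L_{12}=dL_1/dt$,
\begin{equation}\label{eq:spin}
\sigma(L_{12})=r'-r\Delta'/\Delta .
\end{equation}
Both $e^{\ii t}r$ and $e^{\ii t}\Delta$ are polynomials of degree at most two in $e^{\ii t}$, so the two roots of $\Delta$ are simple. If $r$ vanished at both, it would be a constant multiple of $\Delta$. Then \eqref{eq:spin} would vanish identically, contrary to (R2). Hence $\sigma(L_{12})$ has a simple pole at one of the roots.

By \eqref{eq:det}, $\det M$ has a pole of order three there. By \eqref{eq:square}, all its poles have even order. This is a contradiction.

\emph{Step 5: Choice of the contact point.}
Let
\[
w=(w_0,w_1,w_2)=\big(\varphi_p(E),\varphi_p(A_1),\varphi_p(\ii A_1)\big),
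\]
so that $\Delta(t)=a_1w_0+w_1\cos t-w_2\sin t$. The property used in Step 4 holds whenever $P(w)\neq0$, where
\[
P(w)=(w_1^2+w_2^2)(w_1^2+w_2^2-a_1^2w_0^2)\prod_{t_*}\Delta(t_*)
\]
and $t_*$ runs over the finitely many roots of $D$ in $\C/2\pi\mathbb Z$. This is a non-zero homogeneous polynomial in $w$. By (R1), varying $q_3$ and the point of the fingertip moves $p$ over an open subset of $\R^3$. As $w$ is polynomial in $p$, it suffices to show that $P(w)\neq0$ for some $p\in\R^3$.

Regard functionals on $se(3)$ as wrenches, and let $U$ be the four-dimensional annihilator of $L_2,L_3$. Evaluation on $E,A_1,\ii A_1$ maps $U$ onto $\R^3$, because the finger is ordinary. The wrench $\varphi_p\in U$ is a force through $p$. Conversely, any force in $U$ through a point $p$ with $v_2\times v_3\neq0$ is a multiple of $\varphi_p$, since its direction is perpendicular to $v_2$ and $v_3$.

Suppose first that the second and third axes are coplanar, so that $a_3=0$. Consider the forces through their common point, or parallel to them if they are parallel. Those not in the plane of the axes are multiples of some $\varphi_p$. They are dense in the annihilator of
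\[
\spn(L_2,L_3,L_{23})=\spn(L_2,A_3,\ii A_3),
\]
on which $w$ is a linear coordinate system. So $P$ is non-zero at one of them.

Suppose next that the axes are skew. Then $v_2\times v_3\neq0$ off the axes, so every force in $U$ is a multiple of some $\varphi_p$. These forces are dense in the null cone of the quadratic form (force)$\,\cdot\,$(moment), which has signature $(2,2)$ on $U$. If $P$ vanished on this cone, it would be divisible by the form. But $P$ is a non-zero polynomial on $U$ that is invariant under translation along the kernel of $U\to\R^3$, and so are all its factors. A non-degenerate quadratic form has no such invariance. This completes the proof.
\end{proof}

\end{document}
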